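# THE EXACT FINITE-DIMENSIONAL THRESHOLD FOR A NEWTON-LIKE INERTIAL PROXIMAL ALGORITHM GOVERNED BY MAXIMALLY MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm (PRINAM) of Attouch and László [*SIAM J. Optim.*, 30 (2020), pp. 3252–3283] seeks a zero of a maximally monotone operator. It has a step size $s>0$, a viscous damping parameter $\alpha>1$, a Newton coefficient $\beta\ge0$, and a Yosida index $\lambda k^2$. Weak convergence is known when a zero exists and $\lambda>(2\beta+s)^2/(s(\alpha-1)^2)$. We prove that the algorithm converges for every maximally monotone operator with a zero, on every finite-dimensional Hilbert space, if and only if $\lambda\ge s\,\ell^*(\alpha)$. The constant $\ell^*(\alpha)>0$ is the value of a variational problem on the real line. It does not depend on $\beta$, and it is smaller than both $1/(\alpha+3)^2$ and $1/32$. In finite dimension, and when a zero exists, we also show that bounded iterates converge for every $\lambda>0$. In that setting no condition on $\lambda>0$ is needed for convex minimization or for operators with bounded domain. In all these cases of convergence the iterates have finite length and the velocities are $o(1/k)$.

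**Key words.** damped inertial dynamics, finite length, frequency-domain analysis, maximally monotone operators, Newton method, proximal algorithms, Yosida regularization

**AMS subject classifications.** 37N40, 47H05, 65K05, 65K10, 90C25

## 1. Introduction.

Let $A:\mathcal H\to2^{\mathcal H}$ be a maximally monotone operator on a real Hilbert space. We are interested in the inclusion

$$0\in Ax, \tag{1.1}$$

whose solution set $S=A^{-1}(0)$ is assumed to be nonempty. For $\mu>0$, write $J_{\mu A}=(I+\mu A)^{-1}$ and $A_\mu=\frac1\mu(I-J_{\mu A})$. By discretizing the equation

$$\ddot x(t)+\frac\alpha t\dot x(t)+\beta\frac d{dt}\big(A_{\lambda(t)}(x(t))\big)+A_{\lambda(t)}(x(t))=0, \tag{1.2}$$

Attouch and László [3] obtained the following algorithm. Starting from $x_1,x_2\in\mathcal H$, for $k\ge2$,

$$\text{(PRINAM)}\qquad\begin{cases}y_k=x_k+\alpha_k(x_k-x_{k-1})-\beta\big(A_{\lambda_k}(x_k)-A_{\lambda_{k-1}}(x_{k-1})\big),\\ x_{k+1}=(I+sA_{\lambda_{k+1}})^{-1}(y_k).\end{cases}$$

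Our standing assumption on the parameters is

$$s>0,\qquad\beta\ge0,\qquad\alpha_k=1-\frac\alpha k+\mathcal O\Big(\frac1{k^2}\Big)\ \text{ with }\alpha>1,\qquad\lambda_k=\lambda k^2\ \text{ with }\lambda>0. \tag{1.3}$$

It covers the choice $\alpha_k=(t_k-1)/t_{k+1}$, $t_k=rk+q$, of [3], for which $\alpha=1+1/r$. For that choice, the main result [3, Theorem 2.1] assumes that

$$\lambda>\frac{(2\beta+s)^2}{s(\alpha-1)^2}. \tag{1.4}$$

It gives weak convergence to a point of $S$, together with $\|x_{k+1}-x_k\|=\mathcal O(1/k)$ and $\|A_{\lambda_k}(x_k)\|=o(1/k^2)$.

We replace (1.4) by a condition that is necessary and sufficient for convergence over the class of all finite-dimensional problems. In particular, for every $\beta\ge0$, convergence holds in finite dimension as soon as

$$\lambda\ge\frac{s}{(\alpha+3)\big(\alpha+3+2\sqrt{2\alpha+2}\big)}. \tag{1.5}$$

Below the threshold, a finite-dimensional sequence can fail to converge only by growing faster than $k^2$ along a subsequence. We first recall the work to which these results are related.

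### 1.1. Vanishing damping and convex minimization.

The damping $\alpha/t$ comes from the continuous model of Nesterov's method due to Su, Boyd, and Candès [16]. For convex gradient systems, convergence of the trajectories at the critical value $\alpha=3$ was proved by Jang and Ryu [10]. Morteza [14] showed that for $\alpha<3$ it can fail in the plane, even for a bounded trajectory. We will see that (PRINAM) has no such restriction: for convex minimization in finite dimension it converges for all $\alpha>1$ and $\lambda>0$.

### 1.2. The cocoercivity condition.

For a $\lambda$-cocoercive operator and a constant damping $\gamma$, inertial trajectories converge weakly if $\lambda\gamma^2>1$; see Attouch and Maingé [5]. Attouch and Peypouquet [6] carried this principle over to vanishing damping by taking $\lambda(t)=\lambda t^2$. General coefficients were considered by Attouch and Cabot [2].

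The best condition we know of for (1.2) with a general operator is $\lambda>1/(\alpha-1)^2$. It is due to Attouch and László [4], and it also appears in the recent work of Marcavillaca and Roldán [13] on rates under metric subregularity. For a related discrete scheme with unit step, Boţ and Hulett [8] assume $\lambda>(2\beta+1)/(\alpha-1)^2$.

These conditions come from comparing the current point with a zero of $A$. To go below them, we also use the monotonicity inequalities between iterates that are far apart in time.

### 1.3. Link with self-contracted curves and absolute stability.

We work in logarithmic time, which turns vanishing damping into constant damping; see, for instance, [1]. The indices at which we examine the iterates are selected in the manner of the classical Pólya peaks. Finite length follows from a geometric lemma inspired by the mean width argument of Manselli and Pucci [12] and of Daniilidis et al. [9] for self-contracted curves.

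The threshold is expressed by a frequency inequality of the kind that is dual to the multipliers of Zames and Falb [17]. For time-invariant Lur'e systems, Kharitenko and Scherer [11] showed that the multiplier test becomes exact when the dimension is allowed to vary, and they constructed destabilizing nonlinearities. Our counterexamples are in the same spirit.

### 1.4. Organization of the paper.

Section 2 contains the two theorems on maximally monotone operators and their proofs. Section 3 treats convex minimization, and section 4 lists some open questions. The geometric lemma is proved in Appendix A.

## 2. Convergence of the proximal algorithm.

We use standard facts on monotone operators from [7]. In particular, every monotone operator has a maximally monotone extension.

### 2.1. The threshold and the main results.

Set

$$\gamma=\alpha-1,\qquad a=2(\alpha+1),\qquad b=\alpha+3.$$

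A *weight* is a measurable function $w:\mathbb R\to[0,+\infty)$ with $0<\int(1+\omega^6)w(\omega)\,d\omega<+\infty$. For $\ell>0$ and $h>0$, define

$$R_\ell(\omega)=\omega^2-a-\ell\big((\omega^2-a)^2+b^2\omega^2\big),$$

$$F_{\ell,w}(h)=\int_{\mathbb R}\Big((1-\cos\omega h)\,R_\ell(\omega)+b\,\omega\sin(\omega h)\tanh h\Big)w(\omega)\,d\omega .$$

The threshold is

$$\ell^*(\alpha)=\sup\big\{\ell>0:\ \text{there is a weight }w\text{ with }F_{\ell,w}(h)\ge0\text{ for all }h>0\big\}. \tag{2.1}$$

We say that the sequences generated by (PRINAM) have **property (C)** if $(x_k)$ and $(y_k)$ converge to the same point of $S$, and

$$\begin{array}{ll}(\textit{pointwise})&\|x_{k+1}-x_k\|=o\big(\tfrac1k\big),\qquad\|y_k-x_k\|=o\big(\tfrac1k\big),\qquad\|A_{\lambda_k}(x_k)\|=o\big(\tfrac1{k^2}\big),\\[1.5ex](\textit{summation})&\displaystyle\sum_k\|x_{k+1}-x_k\|<+\infty,\qquad\sum_kk\,\|A_{\lambda_k}(x_k)\|<+\infty.\end{array}$$

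**THEOREM 2.1.** *Fix parameters satisfying* (1.3).

(i) *Suppose that $\lambda\ge s\,\ell^*(\alpha)$. Let $\mathcal H$ be finite-dimensional, and let $A$ be maximally monotone with $S\ne\emptyset$. Then the sequences generated by* (PRINAM) *have property* (C)*, for all initial points.*

(ii) *Suppose that $\lambda<s\,\ell^*(\alpha)$. Then there are a finite-dimensional space $\mathcal H$, a maximally monotone operator $A$ on $\mathcal H$ with $S\ne\emptyset$, and initial points for which $\|x_k\|/k^2\to+\infty$.*

(iii) *The threshold satisfies*

$$\frac1{b^2+8a+2\sqrt{5a(b^2+4a)}}\le\ell^*(\alpha)\le\frac1{b^2+2b\sqrt a}.$$

The second theorem holds on both sides of the threshold.

**THEOREM 2.2.** *Let $\mathcal H$ be finite-dimensional, and let $A$ be maximally monotone with $S\neq\emptyset$. Assume* (1.3)*, with any $\lambda>0$. Then the sequences generated by* (PRINAM) *either have property* (C)*, or satisfy, for some $\varepsilon>0$,*

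$$\|A_{\lambda_k}(x_k)\|\ge k^\varepsilon\quad\text{for infinitely many }k. \tag{2.2}$$

*Property* (C) *holds in each of the following cases:*

(a) *$\|x_k\|=\mathcal O(k^2)$;*

(b) *the range of $A$ is bounded;*

(c) *there is $C>0$ such that $\operatorname{dist}(p,S)\le C(1+\|g\|)$ whenever $g\in Ap$. This includes affine operators and operators with bounded domain.*

### 2.2. Geometric interpretation.

From now on, set $\ell=\lambda/s$ and $\kappa=1/\ell$. In the time $\tau=\log k$, the algorithm is asymptotic to

$$x''+\gamma x'+\kappa\big(x-J_{\lambda e^{2\tau}A}(x)\big)=0 .$$

The Newton term is of lower order, which explains why $\beta$ does not enter the threshold.

If the iterates grow slowly, late values of the operator are negligible compared with suitably chosen earlier ones. Monotonicity then confines the late resolvent points to half-spaces determined by the earlier ones. In finite dimension these successive cuts force finite length.

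Divergence is therefore possible only when the values of the operator grow, which requires the iterates to outgrow $e^{2\tau}$. The inequality $F_{\ell,w}(h)\ge0$ expresses monotonicity, at time lag $h$, along a superposition of the borderline spirals $e^{(2+i\omega)\tau}$. The proofs below make this picture precise.

### 2.3. Proof of Theorem 2.2.

After a translation we may assume that $0\in S$. The letters $C$ and $c$ denote positive constants that do not depend on the iteration index.

**The rescaled recursion.** Put $g_k=A_{\lambda_k}(x_k)$ and $p_k=x_k-\lambda_kg_k$. Then (PRINAM) is equivalent to

$$x_{k+1}-x_k=\alpha_k(x_k-x_{k-1})-\beta(g_k-g_{k-1})-sg_{k+1}\quad(k\ge2), \tag{2.3}$$

together with $g_k\in Ap_k$ for $k\ge1$. Define

$$u_k=\lambda_kg_k,\qquad v_k=k(x_k-x_{k-1}+\beta g_{k-1}),\qquad m_k=\|u_k\|+\|v_k\|,\qquad N_k=\|x_k\|+\|v_k\|.$$

Since $x_k=p_k+u_k$ and $\langle u_k,p_k\rangle\ge0$, we have $\|u_k\|,\|p_k\|\le\|x_k\|$. In particular $m_k\le N_k$.

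The maps $J_{\nu A}$ and $I-J_{\nu A}$ are nonexpansive, and $J_{\mu A}(x)=J_{\nu A}(x-(\mu-\nu)A_\mu(x))$. Hence

$$\|\nu A_\nu(y)-\mu A_\mu(x)\|\le\|y-x\|+|1-\nu/\mu|\,\|\mu A_\mu(x)\|. \tag{2.4}$$

Thus $\|u_{k\pm1}-u_k\|\le\|x_{k\pm1}-x_k\|+3\|u_k\|/k$. Combine this with

$$\|x_k-x_{k-1}\|\le\frac{\|v_k\|}k+\frac{\beta\|u_{k-1}\|}{\lambda_{k-1}}$$

to get $\|u_{k-1}\|\le Cm_k$ for large $k$. Then (2.3) gives $\|x_{k+1}-x_k\|\le Cm_k/k+s\|u_{k+1}\|/\lambda_{k+1}$. It follows that $\|u_{k+1}\|\le Cm_k$ and $\|u_{k+1}-u_k\|\le Cm_k/k$ for large $k$. Moreover, (2.3) can be written

$$v_{k+1}=\frac{k+1}k\alpha_kv_k+(k+1)(1-\alpha_k)\beta g_{k-1}-\frac\kappa{k+1}u_{k+1}.$$

Altogether,

$$\begin{aligned}x_{k+1}-x_k&=\frac{v_k}k+\mathcal O\Big(\frac{m_k}{k^2}\Big),\\ v_{k+1}-v_k&=-\frac{\gamma v_k+\kappa u_k}k+\mathcal O\Big(\frac{m_k}{k^2}\Big),\\ \|u_{k+1}-u_k\|+\|p_{k+1}-p_k\|&=\mathcal O\Big(\frac{m_k}k\Big).\end{aligned} \tag{2.5}$$

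Property (C) follows from the single estimate

$$\sum_k\frac{m_k}k<+\infty. \tag{2.6}$$

Indeed, $|m_{k+1}-m_k|\le Cm_k/k$, so under (2.6) the sequence $(m_k)$ converges, and its limit must be zero. All the estimates in (C) now follow from (2.5) and from $y_k=x_{k+1}+sg_{k+1}$. In particular $x_k$, $y_k$ and $p_k$ have a common limit. Since $g_k\to0$ and the graph of $A$ is closed, this limit belongs to $S$.

By (2.5), either $m_k=0$ for all large $k$, in which case (2.6) holds, or $m_k>0$ for all $k\ge k_0$. We assume the latter, with $k_0$ as large as needed, and set

$$\bar\rho=\limsup_{k\to+\infty}\frac{\log N_k}{\log k}.$$

**Sublinear growth.**

**LEMMA 2.3.** *If $\bar\rho<1$, then* (2.6) *holds.*

*Proof.* Fix $\rho\in(0,1)$ with $m_k=o(k^\rho)$.

I. *The discrete energy.* For a small $\varepsilon>0$, let

$$V_k=\frac12\|v_k\|^2+\frac\kappa2\|u_k\|^2+\varepsilon\langle u_k,v_k\rangle .$$

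Using (2.5) and $u_k+p_k=x_k$, we obtain, with $C$ independent of $\varepsilon$,

$$V_{k+1}-V_k+\kappa\langle u_k,p_{k+1}-p_k\rangle\le\frac1k\Big(-\gamma\|v_k\|^2-\varepsilon\kappa\|u_k\|^2+C\varepsilon\|v_k\|m_k\Big)+\mathcal O\Big(\frac{m_k^2}{k^2}\Big).$$

Fix $\varepsilon$ small enough. Then $M_k:=\sqrt{V_k}$ satisfies $cm_k\le M_k\le Cm_k$, and Young's inequality gives $\delta>0$ such that

$$\kappa\langle u_k,p_k-p_{k+1}\rangle\ge V_{k+1}-V_k+\frac{4\delta}kV_k\qquad(k\ge k_0). \tag{2.7}$$

II. *Peaks.* Let $W(t)=\max(t^\rho,t^{-\delta})$, so that $W(tt')\le W(t)W(t')$. Call $k\ge k_0$ a *peak* if

$$M_j\le W(j/k)M_k\quad\text{for all }j\ge k_0 .$$

Given $j\geq k_0$, the sequence $k\mapsto M_k/W(k/j)$ tends to zero, so it attains its maximum at some $k\ge k_0$. This $k$ is a peak, because $M_i\le M_kW(i/j)/W(k/j)\le M_kW(i/k)$ for all $i\ge k_0$. Thus for every $j\ge k_0$ there is a peak $k$ with

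$$M_j\le M_k\min\big((j/k)^\rho,(k/j)^\delta\big). \tag{2.8}$$

If there are finitely many peaks, then $M_j=\mathcal O(j^{-\delta})$ and we are done. We assume that there are infinitely many.

III. *Each large peak produces a cut.* Let $k$ be a large peak, $h\in(0,\frac12)$, and $k'=\lceil(1-h)k\rceil$. For $k'\le j\le k$ we have $M_j\le CM_k$. By (2.5), with $C$ independent of $h$,

$$\|u_j-u_k\|\le ChM_k,\qquad|V_j-V_k|\le ChV_k,\qquad\sum_{j=k'}^{k-1}\|p_{j+1}-p_j\|\le ChM_k .$$

Also $V_{k'}\le(1-h)^{-2\delta}V_k$. Sum (2.7) from $k'$ to $k-1$, and replace $u_j$ by $u_k$ on the left. This gives

$$\kappa\langle u_k,p_{k'}-p_k\rangle\ge\Big(1-(1-h)^{-2\delta}+4\delta h-Ch^2-\frac Ck\Big)V_k\ge\Big(2\delta h-C'h^2-\frac Ck\Big)V_k .$$

Fix $h$ small. There is then $c_0>0$ such that $\langle u_k,p_{k'}-p_k\rangle\ge2c_0M_k^2$ for all large peaks.

For $j\ge k$, the peak property and (2.5) give $\|u_j\|+\|p_j-p_k\|\le C(j/k)^\rho M_k$. By the monotonicity of $A$,

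$$\langle u_k,p_j-p_k\rangle\le(k/j)^2\langle u_j,p_j-p_k\rangle\le C(j/k)^{2\rho-2}M_k^2 .$$

Since $\rho<1$, we can fix $T>1$ so that this is at most $c_0M_k^2$ for $j\ge Tk$. Recall also that $\langle u_k,p_k\rangle\ge0$. Hence every large peak satisfies

$$c_0M_k^2+\langle u_k,y-p_{k'}\rangle\le0\quad\text{for all }y\in\{0\}\cup\{p_j:j\ge Tk\}. \tag{2.9}$$

IV. *Summing the cuts.* Let $k_1$ be a large peak, and let $k_{i+1}$ be the first peak that is at least $2Tk_i$. Take $j\in[k_i,k_{i+1}]$, and let $k$ be the peak given by (2.8). There are two cases.

- If $k\ge k_{i+1}$, then $M_k\le(k/k_{i+1})^\rho M_{k_{i+1}}$, so $M_j\le(j/k_{i+1})^\rho M_{k_{i+1}}$.
- Otherwise $k<2Tk_i$. Then $M_k\le(2T)^{\rho+\delta}(k_i/k)^\delta M_{k_i}$, so $M_j\le C(k_i/j)^\delta M_{k_i}$.

Consequently,

$$\sum_{j=k_i}^{k_{i+1}}\frac{M_j}j\le C(M_{k_i}+M_{k_{i+1}}). \tag{2.10}$$

Choose $C_0$ with $\|u_k\|\le C_0M_k$, and set

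$$q_i=p_{k_i'},\qquad\phi_i(y)=\frac{c_0M_{k_i}^2+\langle u_{k_i},y-q_i\rangle}{C_0M_{k_i}},\qquad d_i=\phi_i(q_i)=\frac{c_0}{C_0}M_{k_i}.$$

The affine functions $\phi_i$ are $1$-Lipschitz. By (2.9), $\phi_i(0)\le0$, and $\phi_i(q_j)\le0$ for $j>i$. By (2.5) and (2.10), $\|q_{i+1}-q_i\|\le C(d_i+d_{i+1})$.

Let $K=\{y:\phi_i(y)\le0\text{ for all }i\}$, which contains $0$. We have $\phi_i\le\operatorname{dist}(\cdot,K)$. Lemma A.1, with all $h_i=0$, gives for every $n$

$$\sum_{i\le n}d_i\le L\max_{i\le n}\operatorname{dist}(q_i,K), \tag{2.11}$$

where $L$ does not depend on $n$.

It remains to bound $(q_i)$. Suppose that, along a subsequence, $\|q_j\|\to+\infty$ and $q_j/\|q_j\|\to e$. From $\phi_i(q_j)\le0$ we get $\langle\nabla\phi_i,e\rangle\le0$ for every $i$. So $K$ contains the ray $\mathbb R_+e$, and $\operatorname{dist}(q_j,K)=o(\|q_j\|)$ along this subsequence. By compactness of the unit sphere, for every $\eta>0$ there is therefore $C_\eta$ with $\operatorname{dist}(q_j,K)\le\eta\|q_j\|+C_\eta$ for all $j$. Now (2.11) gives

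$$\max_{i\le n}\|q_i\|\le\|q_1\|+2CL\Big(\eta\max_{i\le n}\|q_i\|+C_\eta\Big).$$

Taking $\eta$ small shows that $(q_i)$ is bounded. By (2.11), $\sum d_i<+\infty$, and (2.10) yields (2.6). ∎

**Limit profiles.** Let $\rho>0$. A *profile of order $\rho$* is a locally Lipschitz map $(x,v,u):(-\infty,0]\to\mathcal H^3$ such that, with $p=x-u$ and $g(\tau)=e^{-2\tau}u(\tau)$,

$$\begin{gathered}x'=v,\qquad v'=-\gamma v-\kappa u,\\ \text{the set }\{(p(\tau),g(\tau)):\tau\le0\}\cup\{(0,0)\}\text{ is monotone},\\ \|x(\tau)\|+\|v(\tau)\|\le e^{\rho\tau},\text{ with equality at }\tau=0.\end{gathered} \tag{2.12}$$

A profile satisfies $\|u\|,\|p\|\le\|x\|$. Also $v\not\equiv0$, since otherwise $x$ would be constant, contradicting the last line of (2.12). The energy $\mathcal W=\frac12\|v\|^2+\frac\kappa2\|u\|^2$ tends to zero at $-\infty$, and

$$\mathcal W'=-\gamma\|v\|^2-\kappa\langle u,p'\rangle\quad\text{a.e.} \tag{2.13}$$

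It cannot be nonincreasing. Therefore

$$\langle u,p'\rangle\text{ does not vanish a.e.; in particular }u\not\equiv0\text{ and }p\not\equiv0. \tag{2.14}$$

Profiles arise from the iterates as follows. For $k\ge k_0$, define $X_k:(-\infty,0]\to\mathcal H^3$ by

$$X_k(\log(j/k))=N_k^{-1}(x_j,v_j,u_j),\qquad k_0\le j\le k.$$

Interpolate linearly between these times, and extend by a constant to the left. By (2.5), $N_{j+1}/N_j=1+\mathcal O(1/j)$, and the maps $X_k$ are uniformly bounded and uniformly Lipschitz on each compact interval. By the Arzelà–Ascoli theorem they form a relatively compact set for locally uniform convergence. Fix a metric $\mathbf d$ for this convergence.

Call $k$ a *$\rho$-record* if $N_j/j^\rho\le N_k/k^\rho$ for $k_0\le j\le k$. If $0<\rho<\bar\rho$, there are infinitely many $\rho$-records. Every limit of $X_k$ along $\rho$-records $k\to+\infty$ is a profile of order $\rho$. Indeed, summing (2.5) gives the integral form of the two differential equations, and the record property gives the growth bound. Monotonicity passes to the limit because, for $j=\lfloor e^\tau k\rfloor$,

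$$\frac{p_j}{N_k}\to p(\tau),\qquad\frac{\lambda k^2g_j}{N_k}\to g(\tau). \tag{2.15}$$

**A gap in the growth exponents.**

**LEMMA 2.4.** *If $\bar\rho\le2$, then $\bar\rho<1$.*

*Proof.* Let $\eta=\min(\gamma/2,1)$. We show that $\bar\rho\le1-\eta/2$. Suppose instead that $1-\eta/2<\rho<\bar\rho\le2$ for some $\rho$.

I. *The same profile at two distant times.* For $i\in\mathbb N$, let $k_i$ be the first index $k\ge k_0$ with $N_k\ge e^ik^\rho$. These indices are $\rho$-records, they tend to infinity, and $N_{k_i}=e^{i+o(1)}k_i^\rho$. Set

$$\zeta_i=\log\frac{N_{k_i}}{k_i^2}=i-(2-\rho)\log k_i+o(1).$$

When $\zeta_i>0$ we have $\log k_i=\mathcal O(i)$. Since $\bar\rho\le2$, it follows that $\limsup\zeta_i/i\le0$.

Fix $n\ge1$. By relative compactness, the integers $i\ge n$ can be split into finitely many classes such that any two members $i,i'$ of a class are congruent modulo $n$ and satisfy $\mathbf d(X_{k_i},X_{k_{i'}})\le1/n$. Some class has positive upper density. It contains consecutive members $i<i'$ with $\zeta_{i'}\le\zeta_i+1/n$, since otherwise $\limsup\zeta_i/i>0$. Write $k_n^-=k_i$ and $k_n^+=k_{i'}$.

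Along a subsequence in $n$, the maps $X_{k_n^-}$ and $X_{k_n^+}$ converge to the same profile of order $\rho$, and

$$e^{\zeta_{i'}-\zeta_i}\to\theta\in[0,1],\qquad N_{k_n^-}/N_{k_n^+}\le e^{-n+o(1)}\to0 .$$

Take $\tau,\sigma\le0$, $j=\lfloor e^\tau k_n^+\rfloor$ and $l=\lfloor e^\sigma k_n^-\rfloor$. Multiply the inequality $\langle g_j-g_l,p_j-p_l\rangle\ge0$ by $\lambda e^{-\zeta_i}/N_{k_n^+}$, and use (2.15). In the limit we obtain $\langle\theta g(\tau)-g(\sigma),p(\tau)\rangle\ge0$. Since $\langle g(\tau),p(\tau)\rangle\ge0$ and $\theta\le1$,

$$\langle g(\sigma),p(\tau)\rangle\le\langle g(\tau),p(\tau)\rangle\quad\text{for all }\sigma,\tau\le0 .$$

The left side is thus maximal at $\sigma=\tau$, so $\langle g',p\rangle=0$ a.e. Equivalently,

$$\langle u',p\rangle=2\langle u,p\rangle\quad\text{a.e.} \tag{2.16}$$

II. *The energy of this profile.* Let

$$E=\mathcal W+\kappa\langle u,p\rangle+\eta\langle v,x\rangle+\frac{\eta\gamma}2\|x\|^2 .$$

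Since $0<\eta<\gamma$, the form $\frac12\|v\|^2+\eta\langle v,x\rangle+\frac{\eta\gamma}2\|x\|^2$ is positive definite. Hence $E(0)>0$ and $0\le\kappa\langle u,p\rangle\le E\le Ce^{2\rho\tau}$. By (2.12), (2.13) and (2.16),

$$E'=-(\gamma-\eta)\|v\|^2-\eta\kappa\|u\|^2+(2-\eta)\kappa\langle u,p\rangle\le(2-\eta)E .$$

Therefore $E(0)\le e^{-(2-\eta)\tau}E(\tau)\le Ce^{(2\rho-2+\eta)\tau}$ for all $\tau\le0$. Letting $\tau\to-\infty$ gives a contradiction. ∎

**End of the proof.** By Lemmas 2.3 and 2.4, property (C) holds if $\bar\rho\le2$. Thus:

$$\text{if (C) fails, a profile of some order }\rho>2\text{ arises as a limit along }\rho\text{-records.} \tag{2.17}$$

Suppose that (C) fails, and consider this profile. By (2.14), $u(\tau)\ne0$ for some $\tau$. Along the corresponding records, with $j=\lfloor e^\tau k\rfloor$, we have $\|u_j\|\ge cN_k\ge c'j^\rho$. This proves (2.2) with $\varepsilon=(\rho-2)/2$.

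In cases (a) and (b) the sequence $(g_k)$ is bounded, which excludes (2.2).

In case (c), for $j=\lfloor e^\sigma k\rfloor$ we have $\operatorname{dist}(p_j,S)\le C(1+N_j/\lambda_j)=o(N_k)$. Also $\langle u_i,p_i-z\rangle\ge0$ for all $i$ and all $z\in S$. Take $i=\lfloor e^\tau k\rfloor$ and $z=\operatorname{proj}_S(p_j)$, divide by $N_k^2$, and pass to the limit. We get $\langle u(\tau),p(\tau)-p(\sigma)\rangle\ge0$ for all $\tau,\sigma\le0$. So $\langle u,p'\rangle=0$ a.e., contrary to (2.14). This proves Theorem 2.2. ∎

### 2.4. Proof of Theorem 2.1.

**The bounds in (iii).** In this paragraph $\ell$ is a free parameter. Suppose that $F_{\ell,w}\ge0$. Letting $h\to+\infty$, the Riemann–Lebesgue lemma gives $\int R_\ell w\ge0$. So $R_\ell(\omega)\ge0$ for some $\omega$. With $t=\omega^2-a$, this forces $t>0$ and

$$\frac1\ell\ge t+b^2+\frac{ab^2}t\ge b^2+2b\sqrt a .$$

For the lower bound, let $w$ be the centered Gaussian density of variance $\sigma^2$. Put $y=\sigma^2h^2/2$ and $G=1-e^{-y}+2ye^{-y}$. Differentiating $\int\cos(\omega h)w=e^{-y}$ with respect to $h$, and using $ye^{-y}\le1-e^{-y}$, we find

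$$\int\omega\sin(\omega h)\,w\ge0,\qquad\int(1-\cos\omega h)\,w\le G,\qquad\int\omega^2(1-\cos\omega h)\,w=\sigma^2G,$$

$$\int\omega^4(1-\cos\omega h)\,w=\sigma^4\big(3(1-e^{-y})+(12y-4y^2)e^{-y}\big)\le5\sigma^4G .$$

Now $R_\ell(\omega)=-(a+\ell a^2)+(1-\ell(b^2-2a))\omega^2-\ell\omega^4$. With $\sigma^2=a+t$, we obtain

$$F_{\ell,w}(h)\ge G\Big(t-\ell\big(a(b^2+4a)+(b^2+8a)t+5t^2\big)\Big).$$

The choice $t=\sqrt{a(b^2+4a)/5}$ gives the lower bound in (iii).

**The frequency inequality.** Put $\chi(h)=\min(h^2,1)$. We claim that

$$\ell<\ell^*(\alpha)\iff F_{\ell,w}\ge c\chi\text{ on }(0,+\infty)\text{ for some weight }w\text{ and some }c>0. \tag{2.18}$$

Indeed, $F_{\ell,w}-F_{\ell',w}=(\ell'-\ell)D_w$, where

$$D_w(h)=\int(1-\cos\omega h)\big((\omega^2-a)^2+b^2\omega^2\big)w(\omega)\,d\omega .$$

The function $D_w/\chi$ is continuous and positive, and it has finite positive limits at $0$ and at $+\infty$. So it lies between two positive constants, and (2.18) follows.

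For $z\in\mathbb C$, define

$$Q(z)=z(z+\gamma),\qquad\Gamma(z)=-Q(z)\overline{(1+\ell Q(z))},$$

$$\Psi(z,h)=\operatorname{Re}\Big[\Gamma(z)\big(1-e^{-(z-2)h}\big)\big(1-e^{-\bar zh}\big)\Big].$$

We have $Q(2+i\omega)=a-\omega^2+ib\omega$ and $\Gamma(2+i\omega)=R_\ell(\omega)-ib\omega$. For $z=2+i\omega$, the product of the last two factors in $\Psi$ equals $(1+e^{-2h})(1-\cos\omega h)+i(1-e^{-2h})\sin\omega h$. Hence

$$\int\Psi(2+i\omega,h)\,w(\omega)\,d\omega=(1+e^{-2h})F_{\ell,w}(h). \tag{2.19}$$

**Proof of (i).** Suppose that (C) fails. By (2.17) there is a profile of order $\rho>2$. We deduce that $\ell<\ell^*(\alpha)$.

I. *Turning the profile into a bounded trajectory.* Let $B_0$ be a maximally monotone extension of the set in (2.12). By (2.14) we can choose $r_0$ with $0<r_0<\sup\|p\|$. Choose $\tau_0<0$ such that $\|p\|\le r_0$ on $(-\infty,\tau_0]$.

Let $\Pi=I-P$, where $P$ is the projection onto the closed ball of radius $r_0$ centered at $0$. The map $\Pi$ is firmly nonexpansive, so $B=B_0+\Pi$ is maximally monotone, and $0\in B(0)$. On $(-\infty,\tau_0]$ the profile solves

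$$x''+\gamma x'+\kappa\big(x-J_{e^{2\tau}B}(x)\big)=0. \tag{2.20}$$

This equation is continuous in $\tau$ and globally Lipschitz in $(x,x')$. So the solution extends from $(-\infty,\tau_0]$ to $\mathbb R$.

Along the extension, $J_{e^{2\tau}B}(x(\tau))$ leaves the ball at some time. Otherwise the extension would also solve (2.20) with $B_0$ in place of $B$. By uniqueness it would coincide with the profile on $(-\infty,0]$, contradicting the choice of $r_0$.

From now on $x$ denotes this extension, and

$$p=J_{e^{2\tau}B}(x),\qquad u=x-p,\qquad g=e^{-2\tau}u\in Bp .$$

From $\langle g,p\rangle\ge\langle\Pi p,p\rangle\geq\|p\|(\|p\|-r_0)$ we get $\|p\|\le r_0+\|g\|\le r_0+e^{-2\tau}\|x\|$. Write (2.20) as $x''+\gamma x'+\kappa x=\kappa p$. The homogeneous equation is exponentially stable. So, in a suitable Euclidean norm, $Y=(x,x')$ satisfies

$$|Y|'\le-(c-Ce^{-2\tau})|Y|+C\quad\text{a.e.}$$

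Thus $x$ and $x'$ are bounded on $[0,+\infty)$.

II. *Its spectral density.* By (2.4), $u$ is locally Lipschitz and $\|u'\|\le\|x'\|+2\|u\|$ a.e. Hence $x$ and its first three derivatives are $\mathcal O(e^{\rho\tau})$ at $-\infty$ and bounded at $+\infty$. Since $\rho>2$, the nonzero function $y=e^{-2\tau}x$ belongs to $H^3(\mathbb R;\mathcal H)$. Therefore $w=\|\hat y\|^2$ is a weight, where $\hat y$ is the unitary Fourier transform.

By (2.20), the transforms of $g$ and of $e^{-2\tau}p$ are $-\ell Q(2+i\omega)\hat y$ and $(1+\ell Q(2+i\omega))\hat y$. Plancherel's identity and (2.19) give

$$\ell(1+e^{-2h})F_{\ell,w}(h)=\int_{\mathbb R}e^{-2\tau}\big\langle g(\tau)-g(\tau-h),\,p(\tau)-p(\tau-h)\big\rangle\,d\tau .$$

Set $\psi=\Pi\circ p$. Since $B_0$ is monotone and $\Pi$ is firmly nonexpansive, the right side is at least

$$\mathcal I(h)=\int_{\mathbb R}e^{-2\tau}\|\psi(\tau)-\psi(\tau-h)\|^2\,d\tau .$$

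The function $\psi$ is locally Lipschitz, vanishes near $-\infty$, and is not identically zero. It is therefore not periodic, so $\mathcal I(h)>0$ for all $h>0$. By Fatou's lemma,

$$\liminf_{h\to0}\frac{\mathcal I(h)}{h^2}\ge\int e^{-2\tau}\|\psi'\|^2>0,\qquad\liminf_{h\to+\infty}\mathcal I(h)\ge\int e^{-2\tau}\|\psi\|^2>0 .$$

As $F_{\ell,w}$ is continuous, $F_{\ell,w}\ge c\chi$ for some $c>0$. By (2.18), $\ell<\ell^*(\alpha)$. This proves (i), including the case of equality.

**Proof of (ii).** Let $\ell<\ell^*(\alpha)$.

I. *Reduction to finitely many spirals.* By (2.18) and (2.19), there is a weight $w$ such that $\int\Psi(2+i\omega,h)w\ge c\chi(h)$ for all $h>0$. We have $|\Psi(2+i\omega,h)|\le C(1+\omega^6)\chi(h)$. So, after truncating $w$ and decreasing $c$, we may assume that $w$ is supported in a compact interval $\Omega$. Letting $h\to+\infty$ gives $\int R_\ell w\ge c$.

Let $0<\theta<1$ and $h\ge H\ge1$. Uniformly for $\omega\in\Omega$,

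$$\Psi(2+\theta+i\omega,h)=e^{-\theta h}\Psi(2+i\omega,h)+(1-e^{-\theta h})R_\ell(\omega)+\mathcal O(\theta+e^{-2H}).$$

On the other hand, $\Psi(z,h)/\chi(h)$ extends continuously to $h=0$, so it is uniformly continuous for bounded $z$ and $0\le h\le H$. Choose $H$ large and then $\theta$ small. With $\rho=2+\theta$, we obtain

$$\int\Psi(\rho+i\omega,h)\,w(\omega)\,d\omega\ge\frac c2\chi(h)\quad\text{for all }h>0 .$$

Because $\rho>2$, the function $\Psi(\rho+i\omega,h)/\chi(h)$ extends continuously to the compact set $\Omega\times[0,+\infty]$. Its value at $h=+\infty$ is $\operatorname{Re}\Gamma(\rho+i\omega)$. Divide $\Omega$ into short intervals, and concentrate the mass of $w$ in each interval at one point. This gives numbers $w_1,\dots,w_n>0$ and $z_1,\dots,z_n$ of real part $\rho$ such that

$$\sum_{l=1}^nw_l\Psi(z_l,h)\ge\frac c4\chi(h)\quad(h>0),\qquad\sum_{l=1}^nw_l\operatorname{Re}\Gamma(z_l)\ge\frac c4 . \tag{2.21}$$

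II. *An exact solution of the recursion.* Regard $\mathbb C^n$ as a real Euclidean space. Fix an index $k_1\ge3$; it is specified in step III and depends only on the parameters (1.3). Set $g_k=0$ for $k<k_1$, and

$$g_k=-\frac1s\Big(\sqrt{w_l}\,Q(z_l)\,k^{z_l-2}\Big)_{l\le n}\quad\text{for }k\ge k_1 .$$

Define $(x_k)$ by (2.3) with $x_1=x_2=0$, and put $p_k=x_k-\lambda_kg_k$. Then $p_k=0$ for $k<k_1$. We also set $p_0=g_0=0$.

Consider one coordinate, with exponent $z$, and omit the factor $\sqrt{w_l}$. The increment $d_k=x_k-x_{k-1}$ satisfies

$$d_{k+1}=\alpha_kd_k+Q(z)k^{z-2}+\mathcal O(k^{\rho-3}).$$

By (1.3), the sequence $zk^{z-1}$ satisfies a relation of the same form. Since $0\le\alpha_k\le1$ for large $k$, and $\rho>2$, the difference of the two sequences is $\mathcal O(k^{\rho-2})$. Thus, for $k\ge k_1$,

$$x_k=\big(\sqrt{w_l}\,k^{z_l}\big)_l+e_k,\qquad p_k=\big(\sqrt{w_l}\,(1+\ell Q(z_l))k^{z_l}\big)_l+e_k,\qquad\|e_{k+1}-e_k\|\le Ck^{\rho-2}.$$

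In particular $\|x_k\|/k^2\to+\infty$.

Let $k_1\le j<k$ and $h=\log(k/j)$. Then $\|g_k-g_j\|\le Ck^{\rho-2}\min(h,1)$ and $\|e_k-e_j\|\le Ck^{\rho-1}\min(h,1)$. Hence, uniformly in $j$,

$$\begin{aligned}\langle g_k-g_j,p_k-p_j\rangle&=\frac{k^{2\rho-2}}s\Big(\sum_lw_l\Psi(z_l,h)+\mathcal O\big(\chi(h)/k\big)\Big),\\ \langle g_k,p_k\rangle&=\frac{k^{2\rho-2}}s\Big(\sum_lw_l\operatorname{Re}\Gamma(z_l)+\mathcal O(1/k)\Big).\end{aligned}$$

By (2.21), there is $k_2\ge k_1$ such that

$$\langle g_k-g_j,p_k-p_j\rangle\ge0\quad\text{whenever }0\le j<k\text{ and }k\notin[k_1,k_2]. \tag{2.22}$$

III. *The remaining pairs.* Only finitely many pairs are not covered by (2.22). We correct them with one additional coordinate.

For $\varepsilon\geq0$, run (PRINAM) on $\mathbb R$ for the operator $y\mapsto1+\varepsilon y$, with both initial points equal to $0$. Denote the resulting sequences by $x_k^\varepsilon,p_k^\varepsilon,g_k^\varepsilon$. Each term depends continuously on $\varepsilon$.

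For $\varepsilon=0$ we have $g_k^0=1$, and the increments of $x^0_k$ satisfy $d_{k+1}=\alpha_kd_k-s$. They are therefore eventually negative. So $p_k^0=x_k^0-\lambda k^2$ is eventually strictly decreasing and tends to $-\infty$. We choose $k_1\ge3$ such that $p_k^0<p_j^0$ whenever $k\ge k_1$ and $1\le j<k$.

With $k_2$ given by step II, fix $\varepsilon>0$ so small that $p_k^\varepsilon<p_j^\varepsilon$ and $g_k^\varepsilon\ne0$ for $k_1\le k\le k_2$ and $1\le j<k$. Set

$$\tilde x_k=x_k^\varepsilon+\frac1\varepsilon,\qquad\tilde p_k=p_k^\varepsilon+\frac1\varepsilon,\qquad\tilde g_k=g_k^\varepsilon=\varepsilon\tilde p_k,\qquad\tilde p_0=\tilde g_0=0 .$$

The pair $(\tilde x_k,\tilde g_k)$ satisfies (2.3). Moreover $(\tilde g_k-\tilde g_j)(\tilde p_k-\tilde p_j)\ge0$ for all $0\le j<k$, with strict inequality when $k\in[k_1,k_2]$. Together with (2.22), this shows that for $t$ large the set

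$$\big\{\big((p_k,t\tilde p_k),(g_k,t\tilde g_k)\big):k\ge0\big\}$$

is the graph of a monotone operator on $\mathcal H=\mathbb C^n\times\mathbb R$. Let $A$ be a maximally monotone extension. The index $k=0$ shows that $0\in S$. Since (2.3) is linear, $(x_k,t\tilde x_k)_{k\geq1}$ is generated by (PRINAM) for $A$. Its norm divided by $k^2$ tends to infinity. This proves (ii), and Theorem 2.1. ∎

*Remark* 1. The dimension in (ii) may depend on $\alpha$ and $\lambda/s$. When $\lambda/s$ is small, dimension three is enough. Indeed, for $z=4+i\omega$ the quotient $(1-e^{-(z-2)h})/(1-e^{-zh})$ lies within distance $\frac12$ of $1$. Hence

$$\Psi(z,h)\ge|1-e^{-zh}|^2\big(\operatorname{Re}\Gamma(z)-\tfrac12|\Gamma(z)|\big).$$

The last factor is positive if we take $\omega$ large and then $\ell$ small. Since $|1-e^{-zh}|\ge1-e^{-4h}$, this gives (2.21) with $n=1$.

### 2.5. Comparison with related results.

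The upper bound in Theorem 2.1(iii) gives the explicit condition (1.5). It also shows that

$$\ell^*(\alpha)<\min\Big(\frac1{32},\frac1{(\alpha+3)^2}\Big)<\frac1{(\alpha-1)^2}\quad\text{for all }\alpha>1 .$$

Thus the finite-dimensional threshold lies strictly below (1.4), and strictly below the constant $1/(\alpha-1)^2$ of the continuous theory [4, 13]. The bound (1.4) is unbounded as $\alpha\downarrow1$ or $\beta\to+\infty$. In contrast, the single choice $\lambda=s/32$ works in finite dimension for all $\alpha>1$ and $\beta\ge0$. As $\alpha\to+\infty$, both bounds in (iii) are equivalent to $\alpha^{-2}$, so for $\beta=0$ the relative gain disappears in that limit.

For example, take $\alpha=3$. Condition (1.4) reads $\lambda>s/4$ if $\beta=0$, and $\lambda>s$ if $\beta=s/2$. Theorem 2.1 places the exact finite-dimensional threshold between $s/205$ and $s/69$, whatever the value of $\beta$.

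Property (C) contains all the conclusions of [3, Theorem 2.1]. In particular, multiplying its pointwise and summation estimates gives $\sum k\|x_{k+1}-x_k\|^2<+\infty$ and $\sum k^3\|A_{\lambda_k}(x_k)\|^2<+\infty$. On the other hand, [3, Theorem 2.1] holds in every Hilbert space, whereas our convergence results require finite dimension.

## 3. The convex case.

Let $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. For $A=\partial f$ we have $A_\mu=\nabla f_\mu$, where $f_\mu$ is the Moreau envelope. With $\lambda_k=\lambda k^2$, convergence is proved in [3, Theorems 3.1 and 3.2] if either (1.4) holds or $\alpha>3$. In finite dimension neither condition is needed.

**THEOREM 3.1.** *Let $\mathcal H$ be finite-dimensional, let $f$ be as above with $\operatorname{argmin}f\ne\emptyset$, and let $A=\partial f$. Assume* (1.3)*, with any $\alpha>1$ and $\lambda>0$. Then the sequences generated by* (PRINAM) *have property* (C)*. Moreover,*

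$$0\le f(\operatorname{prox}_{\lambda_kf}(x_k))-\min f\le f_{\lambda_k}(x_k)-\min f=o\Big(\frac1{k^2}\Big),\qquad\sum_kk\big(f_{\lambda_k}(x_k)-\min f\big)<+\infty .$$

*Proof.* We may assume that $0\in\operatorname{argmin}f$. Suppose that (C) fails, and take the profile of order $\rho>2$ given by (2.17). The graph of $\partial f$ is cyclically monotone. By (2.15), so is the set in (2.12).

Rockafellar's theorem [15, Theorem 24.8] states that a cyclically monotone set is contained in the subdifferential of a proper convex lower semicontinuous function. So there is such a function $\varphi$ with $g(\tau)\in\partial\varphi(p(\tau))$ and $0\in\partial\varphi(0)$. We normalize it by $\varphi(0)=0$.

The subgradient inequalities give $0\le\varphi(p)\le\langle g,p\rangle$. They also place $\varphi(p(\sigma))-\varphi(p(\tau))$ between $\langle g(\tau),p(\sigma)-p(\tau)\rangle$ and $\langle g(\sigma),p(\sigma)-p(\tau)\rangle$. So $\varphi\circ p$ is locally Lipschitz, with derivative $\langle g,p'\rangle$ a.e.

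By (2.13), the function

$$\mathcal E(\tau)=e^{-2\tau}\mathcal W(\tau)+\kappa\,\varphi(p(\tau))$$

is nonincreasing. Also $0\le\mathcal E(\tau)\le Ce^{(2\rho-2)\tau}$, which tends to zero at $-\infty$. Hence $\mathcal E\equiv0$ and $u\equiv0$, contrary to (2.14). This proves (C).

Finally, by convexity,

$$f(\operatorname{prox}_{\lambda_kf}(x_k))\le f_{\lambda_k}(x_k)\le\min f+\|\nabla f_{\lambda_k}(x_k)\|\,\|x_k\|.$$

Since $(x_k)$ is bounded, the estimates on the values follow from (C). ∎

## 4. Conclusion, perspectives.

Under (1.3), the condition $\lambda\ge s\,\ell^*(\alpha)$ characterizes convergence of (PRINAM) over all solvable maximally monotone inclusions in finite dimension. In that setting, no condition on $\lambda>0$ is needed for subdifferentials, affine operators, or operators with bounded domain. The last class includes continuous monotone variational inequalities on compact convex sets.

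Three questions remain open.

1. We have no closed formula for $\ell^*(\alpha)$, only the characterization (2.1) and the bounds of Theorem 2.1(iii).

2. The threshold is exact over all finite dimensions taken together, and it may be smaller in a fixed dimension. In dimension one every $\lambda>0$ is admissible, because every maximally monotone operator on $\mathbb R$ is a subdifferential. In dimension three, small values of $\lambda$ are not admissible, by Remark 1.

3. The proof uses compactness, so it gives no explicit bound on the length of the iterates or on the size of their transient growth.

## Appendix A. Auxiliary results.

The following lemma bounds the total depth of a sequence of affine cuts. A step may be controlled by the cut that follows it as well as by the one that precedes it. The points need not form a self-contracted sequence.

**LEMMA A.1.** *For every integer $n\ge0$ and every $D>0$ there is $L=L(n,D)\ge1$ with the following property. Let $q_1,\dots,q_N\in\mathbb R^n$ and $h_1,\dots,h_N\in\mathbb R$. Let $\phi_1,\dots,\phi_N$ be affine functions whose gradients $\xi_i$ have norm at most $1$. Suppose that*

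$$d_i:=\phi_i(q_i)-h_i>0,\qquad\phi_i(q_j)\le h_j\quad(i<j),\qquad\|q_{i+1}-q_i\|\le D(d_i+d_{i+1})\quad(i<N).$$

*Then $\sum_id_i\le L\Delta$, where $\Delta=\max_{i,j}(\phi_i(q_j)-h_j)$.*

*Proof.* We argue by induction on $n$. If $n=0$, the $\phi_i$ are constants and $h_i+d_i=\phi_i\le h_{i+1}$. So $\sum d_i\le\phi_N-h_1\le\Delta$.

Let $n\ge1$, and set $L'=L(n-1,D)$, $\Lambda=2L'$ and $\varepsilon=1/(8DL')$. For an interval $I$ of indices, write

$$\sigma_I=\sum_{i\in I}d_i,\qquad\Delta_I=\max_{i,j\in I}(\phi_i(q_j)-h_j).$$

The polygonal line through the points $q_i$, $i\in I$, has length at most $2D\sigma_I$.

I. *Gradients close to a hyperplane.* Suppose that there are a unit vector $e$ and $t\in\mathbb R$ with $|\langle\xi_i,e\rangle-t|\le\varepsilon$ for all $i\in I$. We claim that $\sigma_I\le\Lambda\Delta_I$.

For $i\in I$, put $z_i=\langle q_i,e\rangle$ and $\zeta_i=\sum_{j\in I,\,j<i}|z_{j+1}-z_j|$. Define data on $e^\perp$ by

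$$q_i'=q_i-z_ie,\qquad h_i'=h_i-tz_i+\varepsilon\zeta_i,\qquad\phi_i'(y)=\phi_i(y+z_ie)-tz_i+\varepsilon\zeta_i .$$

Then

$$\phi_i'(q_j')-h_j'=\phi_i(q_j)-h_j+(\langle\xi_i,e\rangle-t)(z_i-z_j)+\varepsilon(\zeta_i-\zeta_j).$$

This equals $d_i$ for $i=j$, is nonpositive for $i<j$, and is always at most $\Delta_I+4D\varepsilon\sigma_I$. The induction hypothesis gives $\sigma_I\le L'\Delta_I+\sigma_I/2$, which is the claim.

II. *Decomposition into blocks.* Split $\{1,\dots,N\}$ from left to right into intervals. Close the current interval $I$ as soon as $\sigma_I>\Lambda\Delta_I$, and call it a *block*. Since $\Delta_I$ increases with $I$ and dominates each $d_i$, $i\in I$, every block satisfies

$$\Lambda\Delta_I<\sigma_I\le(\Lambda+1)\Delta_I. \tag{A.1}$$

The indices left over after the last block contribute at most $\Lambda\Delta$ to $\sum d_i$.

Let $I$ be a block. By step I, no hyperplane is within distance $\varepsilon$ of all the $\xi_i$, $i\in I$. We can therefore choose $n+1$ of these gradients successively, each after the first at distance greater than $\varepsilon$ from the affine hull of the preceding ones. So $\operatorname{conv}\{\xi_i:i\in I\}$ has volume at least $\varepsilon^n/n!$.

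Choose $i_I,j_I\in I$ with $\phi_{i_I}(q_{j_I})-h_{j_I}=\Delta_I$. For $i\in I$ and $j=j_I$,

$$(\phi_i(q_j)-h_j)+(\phi_j(q_i)-h_i)=d_i+d_j+\langle\xi_i-\xi_j,q_j-q_i\rangle\ge-4D\sigma_I .$$

By (A.1), $\phi_i(q_{j_I})-h_{j_I}\ge-K\Delta_I$, where $K=1+4D(\Lambda+1)$. Let $\theta=1/(2K+2)$, and consider the family of affine functions

$$\mathcal F_I=(1-\theta)\phi_{i_I}+\theta\operatorname{conv}\{\phi_i:i\in I\}.$$

Every $\psi\in\mathcal F_I$ satisfies

$$\psi(q_{j_I})-h_{j_I}\ge\frac{\Delta_I}2,\qquad\psi(q_j)\le h_j\quad\text{for all }j>\max I. \tag{A.2}$$

The gradients of these functions form a convex subset $G_I$ of the unit ball, of volume at least $(\theta\varepsilon)^n/n!$.

III. *Integration over the gradients.* Fix $\xi$, and let $I_1,\dots,I_m$ be the blocks with $\xi\in G_{I_l}$, listed from left to right; suppose that $m\ge1$. Choose $\psi_l\in\mathcal F_{I_l}$ with gradient $\xi$. For $l\ge2$ the difference $\psi_l-\psi_{l-1}$ is constant. Evaluating it at $q_{j_{I_l}}$ and using (A.2), we see that it is at least $\Delta_{I_l}/2$. Therefore

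$$\frac12\sum_{l=1}^m\Delta_{I_l}\le\psi_m(q_{j_{I_1}})-h_{j_{I_1}}\le\Delta .$$

The last inequality holds because $\psi_m$ is a convex combination of the $\phi_i$.

Integrate with respect to $\xi$ over the unit ball, whose volume is at most $2^n$. We obtain

$$\frac{(\theta\varepsilon)^n}{n!}\sum_{I\text{ block}}\Delta_I\le2^{n+1}\Delta .$$

By (A.1), the lemma holds with $L=\Lambda+(\Lambda+1)\,2^{n+1}n!\,(\theta\varepsilon)^{-n}$. ∎
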